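# Saturation of Tikhonov regularization with permutation-invariant penalties

Claude

*Autonomous unpublished manuscript*

**Key words:** Tikhonov regularization, saturation, lower bounds, $\ell^1$-regularization, Huber penalty

**MSC:** 65J20, 47A52

## Abstract

Quadratic Tikhonov regularization ceases to be order optimal beyond the rate $\delta^{2/3}$, and beyond $\delta^{1/2}$ under the discrepancy principle. It has been suggested that the $\ell^1$ penalty escapes this. We consider worst-case noise, errors in $\ell^2$, and compact diagonal operators with singular values satisfying $\sigma_{2j}\ge\kappa\sigma_j$. We show that both thresholds then hold for every permutation-invariant penalty. The penalty need not be convex or separable, and it may depend on the data. We determine, up to constant factors, the smallest error that such penalties can achieve on any bounded solid set of solutions. The Huber penalty attains it. For polynomially weighted penalties and non-diagonal operators satisfying Natterer's two-sided condition, we find the exact rate under the discrepancy principle.

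## 1 Introduction

We consider an ill-posed equation

$$Ax=y,\tag{1}$$

where $A$ is a bounded linear operator from real $\ell^2$ into a real Hilbert space $Y$. The solution $x^\dagger$ is to be recovered from data with $\|y-y^\delta\|\le\delta$ by minimizing

$$\frac1r\|Ax-y^\delta\|^r+\alpha\mathcal R(x),\qquad r\ge1,\ \alpha>0.\tag{2}$$

All errors are measured in the norm of $\ell^2$.

Gerth [1] studied $\mathcal R=\|\cdot\|_{\ell^1}$ for a diagonal operator with singular values $j^{-\beta}$ and a solution with $|x^\dagger_j|=j^{-\eta}$. His Theorem 4.1, stated with an acknowledged gap in the proof, gives the rate

$$\delta^{\frac{2\eta-1}{2\eta+2\beta-1}}\tag{3}$$

for all $\eta>1/2$. From this he infers that $\ell^1$-regularization has infinite qualification, and he proposes a corresponding theory for other $\ell^q$ penalties.

We determine how far this programme can be taken. The only property of the $\ell^q$ penalties that we retain is invariance under permutations of the coordinates. The resulting class also contains the $\ell^0$ penalty, the elastic net, sorted $\ell^1$ norms, and all sums $\sum_j\phi(x_j)$.

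For Gerth's operator and $x_j^\dagger=j^{-\eta}$, no such penalty attains (3) under worst-case noise when $\eta>2\beta+1/2$. This is exactly where the quadratic penalty saturates. Here *saturation* means loss of order optimality. Past the threshold, the best rate in the class continues to improve with the smoothness, but more slowly than the optimal rate.

Section 2 reviews earlier work. Section 3 introduces the class of methods and treats Gerth's example. Section 4 gives matching upper and lower bounds for diagonal operators with $\sigma_{2j}\ge\kappa\sigma_j$. Section 5 treats weighted penalties and non-diagonal operators under Natterer's condition. There the result under the discrepancy principle is sharp for every operator. For unrestricted parameter choice, the lower bound needs an additional estimate on $A^*A$, and we prove sharpness only in the diagonal case. Section 6 compares the rates.

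## 2 Literature survey: saturation

For $\mathcal R(x)=\|x\|^2$ and $x^\dagger\in\operatorname{ran}(A^*A)^{\nu/2}$, the optimal rate $\delta^{\nu/(\nu+1)}$ is attained for $\nu\le2$. Under the discrepancy principle it is attained for $\nu\le1$. Neither range can be extended [3, 4]. Natterer [2] considered a Hilbert scale in which

$$m\|x\|_{-\beta}\le\|Ax\|\le M\|x\|_{-\beta}.\tag{4}$$

He obtained the optimal rate for solutions of smoothness $s$ with the penalty $\|x\|_p^2$, provided that $s\le\beta+2p$.

Several positive results have appeared since [1]. Gerth and Hofmann [5] proved convergence of oversmoothing $\ell^1$-regularization for diagonal operators. Miller and Hohage [7] obtained optimal rates without saturation for weighted $\ell^1$ penalties, including oversmoothing ones. Their error norms interpolate between the penalty and the data norm, and the unweighted $\ell^2$ norm is not among them. Further oversmoothing rates are given in [8, 9]. Hohage and Miller [6] showed that the wavelet penalty $B^0_{2,1}$ does not saturate. That penalty is invariant under permutations within each dyadic level. Corollary 5.1 shows that this is essentially the largest block symmetry one can afford.

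These works, like the converse result [10], analyze a given penalty. Lower bounds for whole classes of penalties are known in statistical regression. Celentano and Montanari [11] and Celentano [12] treat symmetric convex penalties in Gaussian models. Zhang, Wainwright and Jordan [13] treat local minimizers for separable penalties and specially constructed designs. We know of no earlier saturation theorem for all permutation-invariant penalties.

Our proofs test optimality along cycles of coordinates, an idea familiar from cyclical monotonicity [14]. The function that gives the upper bounds is Huber's [15].

## 3 A lower bound for general symmetric penalties

All permutations below move only finitely many indices. A functional $\mathcal R\not\equiv\infty$ with values in $(-\infty,\infty]$ is *symmetric* if $\mathcal R(\pi x)=\mathcal R(x)$ for every permutation $\pi$.

**Definition 3.1.** An element $z\in\ell^2$ is *orbit-optimal* for $y^\delta$ if

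$$\|Az-y^\delta\|\le\|A\pi z-y^\delta\|\qquad\text{for all }\pi.\tag{5}$$

A *symmetric method* is any map $S$ that assigns an orbit-optimal element to the data.

Every minimizer of (2) with a symmetric penalty is orbit-optimal, because $z$ and $\pi z$ have the same finite penalty. Lower bounds for symmetric methods therefore cover every rule that selects $\alpha$, $r$ and $\mathcal R$ from $\delta$ and $y^\delta$. They also cover symmetric constraints.

For $K\subset\ell^2$ put

$$E_2(K,\delta)=\inf_S\ \sup\{\|S(y^\delta)-x^\dagger\|:\ x^\dagger\in K,\ \|Ax^\dagger-y^\delta\|\le\delta\},$$

where $S$ runs through all symmetric methods. Fix $\tau>1$ for the rest of the paper. Define $E_1(K,\delta)$ in the same way, but admit only methods whose output $z$ satisfies

$$\|Az-y^\delta\|\le\tau\delta\tag{6}$$

for all these data. This covers the discrepancy principle. The index $\mu\in\{1,2\}$ of $E_\mu$ will turn out to be the qualification.

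The first result concerns a single solution. It holds even if the penalty is chosen with knowledge of $x^\dagger$.

**Theorem 3.1.** *Let $Y=\ell^2$, $(Ax)_j=j^{-\beta}x_j$ and $x_j^\dagger=j^{-\eta}$, with $\beta>0$ and $\eta>1/2$. There is $c>0$ such that, for every sufficiently small $\delta$, there are data with $\|Ax^\dagger-y^\delta\|\le\delta$ for which every orbit-optimal $z$ satisfies*

$$\|z-x^\dagger\|\ge c\,\delta^{\frac{4\eta}{4\eta+4\beta+1}}.$$

*Proof.* Write $\sigma_j=j^{-\beta}$. For an integer $k$ put $t=k^{-\eta}$ and $n=\lfloor c_0k^{1+1/(4\beta)}\rfloor$, where $c_0>0$ will be fixed below. For large $k$ we have $n>k$ and $x_n^\dagger\le t/4$.

Let $y^\delta$ agree with $Ax^\dagger$, except that $y_n^\delta=\sigma_nt$. The noise is at most $Ck^{-\eta-\beta-1/4}$. Take the smallest $k$ for which this bound is at most $\delta$. Then $t\asymp\delta^{4\eta/(4\eta+4\beta+1)}$.

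Suppose that $d=z-x^\dagger$ has norm at most $t/4$. Move $z_{j+1}$ to position $j$ for $k\le j<n$, and move $z_k$ to position $n$. With $a_j=x_j^\dagger-x_{j+1}^\dagger$, condition (5) gives

$$\sum_{j=k}^{n-1}\sigma_j^2d_j^2+\sigma_n^2(z_n-t)^2\le\sum_{j=k}^{n-1}\sigma_j^2(d_{j+1}-a_j)^2+\sigma_n^2d_k^2 .$$

Since $\sigma_n\le\sigma_k$, it follows that

$$\sigma_n^2\big((z_n-t)^2-d_n^2\big)\le\sum_{j=k}^{n-1}\Big((\sigma_j^2-\sigma_{j+1}^2)d_{j+1}^2+\sigma_j^2a_j^2+2\sigma_j^2a_j|d_{j+1}|\Big).$$

For $j\ge k$ we have $\sigma_j^2-\sigma_{j+1}^2\le2\beta\sigma_k^2/k$ and $a_j\le\eta t/k$. Also $\sum_{j\ge k}a_j=t$, so $\sum_{j\ge k}a_j^2\le\eta t^2/k$. By Cauchy–Schwarz, the right side is at most $C(\beta,\eta)\sigma_k^2t^2k^{-1/2}$.

Because $z_n\le t/2$, the left side is at least

$$\tfrac3{16}\sigma_n^2t^2\ge\tfrac3{16}c_0^{-2\beta}\sigma_k^2t^2k^{-1/2}.$$

This is a contradiction for small $c_0$. Hence $\|d\|>t/4$. □

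The exponent is smaller than that in (3) exactly when $\eta>2\beta+1/2$. For $\beta<1/4$, this range includes oversmoothing cases $x^\dagger\notin\ell^1$.

In the proof, the entries of $x^\dagger$ form a staircase with small steps. Shifting them by one step barely changes the residual, but it frees the top entry to fit the noise. A symmetric penalty charges nothing for this move. The remaining lower bounds use the same mechanism.

## 4 The best possible error for a diagonal operator

**Assumption 4.1.**

a) *$Y=\ell^2$ and $(Ax)_j=\sigma_jx_j$, where $\sigma_1\ge\sigma_2\ge\dots>0$, $\sigma_j\to0$, and $\sigma_{2j}\ge\kappa\sigma_j$ for all $j$ and some $\kappa\in(0,1)$.*

b) *$K\subset\ell^2$ is nonempty, bounded and solid. Solid means that $x\in K$ and $|x'_j|\le|x_j|$ for all $j$ imply $x'\in K$.*

For $\delta>0$ and $\mu\in\{1,2\}$ define

$$\Phi_\mu(x,\varepsilon)=\sum_j\min\Big\{1,\frac{\delta}{\varepsilon\sigma_j}\Big\}^{2\mu}\min\Big\{1,\frac{|x_j|}{\varepsilon}\Big\}^2,$$

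$$\varepsilon_\mu(K,\delta)=\inf\{\varepsilon>0:\ \Phi_\mu(x,\varepsilon)<1\text{ for all }x\in K\}.$$

The Huber function is $H_\varepsilon(u)=u^2/2$ for $|u|\le\varepsilon$, and $H_\varepsilon(u)=\varepsilon|u|-\varepsilon^2/2$ otherwise.

**Theorem 4.1.** *Under Assumption 4.1 there are $c,C>0$, depending only on $\kappa$ and $\tau$, such that*

$$c\,\varepsilon_\mu(K,\delta)\le E_\mu(K,\delta)\le C\,\varepsilon_\mu(K,\delta)\qquad(\delta>0,\ \mu=1,2).$$

*For $K\ne\{0\}$, the upper bound is attained by (2) with $r=2$, $\mathcal R(x)=\sum_jH_\varepsilon(x_j)$ and $\alpha=\delta^2/\varepsilon^2$, where $\varepsilon$ is a constant multiple of $\varepsilon_\mu(K,\delta)$.*

We prepare the proof with an observation and two lemmas. The function $\Phi_\mu$ is nonincreasing in $\varepsilon$. If no summand of $\Phi_\mu(x,\varepsilon)$ equals $1$, then each summand has a minimum that is below $1$. In that case

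$$\Phi_\mu(x,\Lambda\varepsilon)\le\Lambda^{-2}\Phi_\mu(x,\varepsilon)\qquad(\Lambda\ge1).\tag{7}$$

**Lemma 4.1 (Huber penalty).** *If $\Phi_2(x^\dagger,\varepsilon)<1$, the minimizer $z$ of the Huber functional with $\alpha=\delta^2/\varepsilon^2$ satisfies*

$$\|z-x^\dagger\|\le2\varepsilon,\qquad\|Az-y^\delta\|\le\delta\big(1+\Phi_1(x^\dagger,\varepsilon)^{1/2}\big).$$

*Proof.* Put $\lambda=\delta/\varepsilon=\sqrt\alpha$, $\zeta=y^\delta-Ax^\dagger$ and $\psi_j=H_\varepsilon'(x_j^\dagger)$. Then $|\psi_j|=\min\{|x^\dagger_j|,\varepsilon\}$. The problem decouples into the equations $\sigma_j^2z_j+\alpha H_\varepsilon'(z_j)=\sigma_jy_j^\delta$.

Write $H_\varepsilon'(z_j)-\psi_j=\theta_j(z_j-x_j^\dagger)$ with $\theta_j\in[0,1]$. This gives

$$z_j-x_j^\dagger=\frac{\sigma_j\zeta_j-\alpha\psi_j}{\sigma_j^2+\alpha\theta_j},\qquad y_j^\delta-\sigma_jz_j=\frac{\alpha\theta_j\zeta_j+\alpha\sigma_j\psi_j}{\sigma_j^2+\alpha\theta_j}.\tag{8}$$

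If $\sigma_j\le\lambda$, the hypothesis forces $|x_j^\dagger|<\varepsilon$, and also $\sigma_j\delta\le\alpha\varepsilon$. Thus $\sigma_j|y_j^\delta|\le(\sigma_j^2+\alpha)\varepsilon$. Hence $|z_j|\le\varepsilon$, and we may take $\theta_j=1$. For all $j$ we now obtain

$$|z_j-x_j^\dagger|\le\frac{|\zeta_j|}{\lambda}+\min\Big\{1,\frac\lambda{\sigma_j}\Big\}^2|\psi_j|,\qquad|y_j^\delta-\sigma_jz_j|\le|\zeta_j|+\lambda\min\Big\{1,\frac\lambda{\sigma_j}\Big\}|\psi_j|.$$

Taking $\ell^2$ norms proves both claims. □

For $J=\{j_1<\dots<j_h\}$, the *staircase of height $t$ on $J$* has the entries

$$x_{j_i}=t(a_1+\dots+a_i),\qquad a_i=\sigma_{j_i}^{-2\mu}\Big/\sum_{j\in J}\sigma_j^{-2\mu}.$$

**Lemma 4.2 (staircase).** *Let $x^\dagger$ agree on $J$ with the staircase of height $t>0$, and let $n>j_h$. Assume that $y_j^\delta=\sigma_jx_j^\dagger$ on $J$, that $y_n^\delta=\sigma_nt$, and that*

$$W:=\sum_{j\in J}(\sigma_n/\sigma_j)^{2\mu}\ge8.$$

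*If $z$ is orbit-optimal and $z_n\le t/2$, then*

$$D^2:=\sum_{j\in J}(\sigma_j/\sigma_n)^{4-2\mu}(z_j-x_j^\dagger)^2\ge\frac{Wt^2}{256}.$$

*Proof.* Put $w_i=\sigma_n/\sigma_{j_i}$, $u_i=z_{j_i}-x_{j_i}^\dagger$ and $u_0=0$. Then $w_1\le\dots\le w_h\le1$ and $a_i=w_i^{2\mu}/W$.

For $N>n$, move the entries of $z$ along the cycle $N\to j_1\to\dots\to j_h\to n\to N$. Let $N\to\infty$ in (5). Since $z_N$, $y_N^\delta$ and $\sigma_N$ tend to zero, we get

$$\sum_i\frac{u_i^2}{w_i^2}+(z_n-t)^2\le\sum_i\frac{(u_{i-1}-ta_i)^2}{w_i^2}+u_h^2 .$$

By monotonicity of the $w_i$, we have $\sum_iu_{i-1}^2/w_i^2+u_h^2\le\sum_iu_i^2/w_i^2$. Therefore

$$\frac{t^2}4\le\frac{t^2}{W^2}\sum_iw_i^{4\mu-2}+\frac{2t}W\sum_iw_i^{2\mu-2}|u_{i-1}| .$$

The first sum is at most $W$. The second is at most $\sqrt W D$. For $\mu=2$ this is Cauchy–Schwarz, and for $\mu=1$ it follows by applying Cauchy–Schwarz to $\sum_iw_i\cdot|u_i|/w_i$. As $W\ge8$, we conclude that $t^2/8\le2tD/\sqrt W$. □

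*Proof of Theorem 4.1.* For the upper bound on $E_2$, apply Lemma 4.1 with any $\varepsilon>\varepsilon_2$. For $E_1$, take $\varepsilon>\max\{1,(\tau-1)^{-1}\}\varepsilon_1$. Then $\Phi_2\le\Phi_1<\min\{1,(\tau-1)^2\}$ on $K$ by (7). Lemma 4.1 gives both the error bound and (6).

For the lower bound, put $B=512\tau^2\kappa^{-4}$ and $\Lambda^2=1+10B$. Let $0<\varepsilon<\varepsilon_\mu/\Lambda$. We show that every admissible method has worst-case error at least $\varepsilon/3$.

Choose $x\in K$ with $\Phi_\mu(x,\Lambda\varepsilon)\ge1$. Put $\lambda=\delta/\varepsilon$ and $k=\#\{j:\sigma_j>\lambda\}$.

Suppose first that $\sum_{j>k}x_j^2\ge\varepsilon^2$. Then $K$ contains a pair $\pm x'$ of norm $\varepsilon$ supported in $\{j>k\}$. Both are compatible with $y^\delta=0$, so every method has worst-case error at least $\varepsilon$.

Otherwise (7) applies and gives $\Phi_\mu(x,\varepsilon)\ge1+10B$. The indices $j>k$ contribute less than $1$ to this sum. For $l\ge0$ put

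$$t_l=2^{-l}\varepsilon,\qquad J_l=\{j\le k:\ t_l\le\min\{|x_j|,\varepsilon\}<2t_l\},\qquad W_l=\sum_{j\in J_l}(\lambda/\sigma_j)^{2\mu}.$$

Then $\sum_l4^{-l}W_l\ge5B/2$, and so

$$\sum_l4^{-l}\lfloor W_l/B\rfloor\ge\tfrac52-\tfrac43>1.$$

List each number $4^{-l}$ exactly $\lfloor W_l/B\rfloor$ times, in decreasing order. Each partial sum is a multiple of the next term, so some partial sum equals $1$. Hence there are integers $0\le n_l\le W_l/B$ with

$$\sum_ln_lt_l^2=\varepsilon^2.\tag{9}$$

Since $W_l\le|J_l|$, we have $\sum_ln_l\le k$. Choose disjoint sets $I_l\subset\{k+1,\dots,2k\}$ with $|I_l|=n_l$. On these sets, $\kappa\lambda\le\sigma_n\le\lambda$.

Let $x^\dagger$ be the staircase of height $t_l$ on each $J_l$ with $n_l>0$, and zero elsewhere. By solidity, $x^\dagger\in K$. Put $y_n^\delta=\sigma_nt_l$ for $n\in I_l$, and $y_j^\delta=\sigma_jx_j^\dagger$ elsewhere. By (9), the noise is at most $\lambda\varepsilon=\delta$.

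Let $z$ be the output of the method and $d=z-x^\dagger$. Each $l$ with $n_l>0$ is of one of two types.

(i) We have $z_n>t_l/2$ for all $n\in I_l$. Then $\sum_{n\in I_l}d_n^2\ge n_lt_l^2/4$.

(ii) We have $z_n\le t_l/2$ for some $n\in I_l$. Then Lemma 4.2 applies with $W=(\sigma_n/\lambda)^{2\mu}W_l\ge\kappa^4B\ge8$. It yields

$$\sum_{j\in J_l}(\sigma_j/\lambda)^{4-2\mu}d_j^2\ge\frac{\kappa^4W_lt_l^2}{256}\ge2\tau^2n_lt_l^2 .$$

For $\mu=2$, summing over both types gives $\|d\|^2\ge\varepsilon^2/4$. For $\mu=1$, the left sides in (ii) sum to at most $\lambda^{-2}\|Az-y^\delta\|^2\le\tau^2\varepsilon^2$. Type (i) therefore accounts for at least half of (9), and $\|d\|^2\ge\varepsilon^2/8$. □

**Corollary 4.1 (saturation).** *Under Assumption 4.1 a), let $K_\nu=\{(A^*A)^{\nu/2}w:\|w\|\le1\}$ with $\nu>0$. If $\nu\le\mu$, then $E_\mu(K_\nu,\delta)=O(\delta^{\nu/(\nu+1)})$. If $\nu>\mu$, then*

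$$\delta^{-\nu/(\nu+1)}E_\mu(K_\nu,\delta)\to\infty\qquad(\delta\to0).$$

*Proof.* Let $\varepsilon=C\delta^{\nu/(\nu+1)}$ with $C>1$, and let $\lambda=\delta/\varepsilon$. Then $\varepsilon=C^{\nu+1}\lambda^\nu$. If $\nu\le\mu$, we have $\Phi_\mu(x,\varepsilon)\le\lambda^{2\nu}/\varepsilon^2<1$ on $K_\nu$.

If $\nu>\mu$, choose $L\ge1$ and an integer $h$ with

$$(L/\kappa)^{2\mu}\le h\le L^{2\nu}C^{-2\nu-2}.$$

The number $k=\#\{j:\sigma_j\ge L\lambda\}$ tends to infinity as $\delta\to0$. For $k/2<j\le k$ we have $L\lambda\le\sigma_j<L\lambda/\kappa$. Let $x$ equal $\varepsilon$ at $h$ of these indices and vanish elsewhere. Then $x\in K_\nu$ and $\Phi_\mu(x,\varepsilon)\ge1$. Thus $\varepsilon_\mu\ge\varepsilon$ for small $\delta$, and $C$ was arbitrary. □

## 5 Weighted penalties and non-diagonal operators

Let $(Tx)_j=jx_j$, $\|x\|_s=\|T^sx\|$ and $U_s=\{x:\|x\|_s\le1\}$. Fix $s,\beta>0$ and $p\ge0$. We consider penalties $\mathcal R(T^px)$, with $\mathcal R$ symmetric on the space of all real sequences. Their minimizers satisfy

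$$\|Az-y^\delta\|\le\|AT^{-p}\pi T^pz-y^\delta\|\tag{10}$$

for all $\pi$. Define $E_\mu^p$ like $E_\mu$, with (10) in place of (5). Put

$$\omega=2\mu\beta+2p,\qquad s_\mu=s-\frac{(s-\mu\beta-2p)_+}{1+\omega}.$$

For $\mu=2$ we also use the condition

$$\|A^*Ax\|\le M^2\|x\|_{-2\beta}.\tag{11}$$

**Theorem 5.1.** *Let $A$ satisfy (4). The following statements hold as $\delta\to0$.*

a) *$E_1^p(U_s,\delta)\asymp\delta^{s_1/(s_1+\beta)}$.*

b) *If (11) also holds, then $E_2^p(U_s,\delta)\ge c\,\delta^{s_2/(s_2+\beta)}$. For $A=T^{-\beta}$ this order is attained.*

*The upper bounds are attained with $\mathcal R$ quadratic if $s\le\mu\beta+2p$, and with $\mathcal R$ a Huber penalty otherwise.*

The optimal rate on $U_s$ is $\delta^{s/(s+\beta)}$. Under the residual bound (6), Natterer's condition $s\le\beta+2p$ is therefore necessary and sufficient for some penalty in this class to be order optimal.

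We begin with the lower bounds. We write $e_j$ for the unit vectors and $x_J$ for the restriction of $x$ to $J$.

**Lemma 5.1.** *Assume (4), and also (11) if $\mu=2$. There are $\gamma,c_0,C_0>0$ with the following property. Let $k\ge1$ and $n\ge2k$ be integers, put $\Lambda=n/k$, and suppose that*

$$C_0\Lambda^\omega\le k,\qquad0<\varepsilon\le c_0n^{-s}\Lambda^{s-\mu\beta-2p},\qquad\delta=M\varepsilon n^{-\beta}.$$

*Then there are $x^\dagger\in U_s$ and data with $\|Ax^\dagger-y^\delta\|\le\delta$ such that $\|z-x^\dagger\|>\gamma\varepsilon$ whenever $z$ satisfies (10) for all permutations of $\{k+1,\dots,2n\}$ and, if $\mu=1$, also satisfies (6).*

*Proof.* The number $\gamma\in(0,1)$ is fixed at the end. Constants $C$ do not depend on $\gamma,k,n,\varepsilon$. Put

$$b=\varepsilon n^{-\beta},\qquad\vartheta=\gamma^{2/(2\beta+1)},\qquad Q=\{k+1,\dots,2k\},\qquad I=\{n+1,\dots,2n\}.$$

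*Step 1: construction.* Let $P$ be the orthogonal projector in $Y$ onto $\operatorname{span}\{Ae_j:j\le\vartheta n\}$. On sequences supported in $I$, the operator $PA$ has rank at most $\vartheta n$ and norm at most $Mn^{-\beta}$. Hence $\sum_{j\in I}\|PAe_j\|^2\le\vartheta nM^2n^{-2\beta}$. We can therefore choose $N\in I$ with

$$\|PAe_N\|\le M\sqrt\vartheta\,n^{-\beta}.$$

Set

$$L=\lceil\gamma^{-2}\Lambda^{2(\mu-1)\beta}\rceil,\qquad h=\lceil\gamma^{-2}\Lambda^{2\beta+2p}\rceil,\qquad C_0=4\gamma^{-4}.$$

Then $Lh\le C_0\Lambda^\omega\le k$, so $Q$ contains $L$ disjoint sets of size $h$. On each such set $\{j_1<\dots<j_h\}$ put

$$x_{j_i}^\dagger=\frac ih\,\varepsilon\,(N/j_i)^p,$$

and let $x^\dagger$ vanish elsewhere. Then

$$\|x^\dagger\|_s^2\le Lh(2k)^{2s}(2\Lambda)^{2p}\varepsilon^2\le CC_0c_0^2.$$

Choose $c_0$ so that this is at most $1$. The data $y^\delta=A(x^\dagger+\varepsilon e_N)$ have noise at most $\delta$.

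*Step 2: consequences of a small error.* Suppose that $d=z-x^\dagger$ satisfies $\|d\|\le\gamma\varepsilon$, and put $g=A^*Ad$. We claim that

$$k^{-\beta}\|d_Q\|+k^\beta\|g_Q\|\le C\Lambda^{(\mu-1)\beta}b,\qquad n^\beta\|g_I\|\le Cb,\qquad\varepsilon|g_N|\le C\sqrt\vartheta\,b^2.\tag{12}$$

For $\mu=2$, duality in (11) gives $\|g\|_{2\beta}\le M^2\gamma\varepsilon$. All three bounds follow, since $k^{-\beta}\varepsilon=\Lambda^\beta b$ and $\gamma\le\sqrt\vartheta$.

For $\mu=1$, condition (6) gives $\|Ad\|\le Cb$. By (4) and duality, $\|d\|_{-\beta}+\|g\|_\beta\le Cb$. This proves the first two bounds. Moreover, $\|(1-P)Ad\|\le M(\vartheta n)^{-\beta}\|d\|$. Therefore

$$\varepsilon|g_N|\le\varepsilon\|Ad\|\,\|PAe_N\|+\varepsilon\|(1-P)Ad\|\,\|Ae_N\|\le C(\sqrt\vartheta+\gamma\vartheta^{-\beta})b^2 .$$

Since $\gamma\vartheta^{-\beta}=\sqrt\vartheta$, the claim follows.

*Step 3: a permutation that improves the fit.* By (12) and averaging of squares, one of the $L$ sets, say $J=\{j_1<\dots<j_h\}$, satisfies

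$$k^{-\beta}\|d_J\|+k^\beta\|g_J\|\le C\gamma b .$$

Since $h\le n-1$, there is also $j_0\in I\setminus\{N\}$ with $|d_{j_0}|\le\varepsilon/\sqrt h$.

Move the entries of $T^pz$ along the cycle $j_0\to j_1\to\dots\to j_h\to N\to j_0$, and then apply $T^{-p}$. The result is $z+\varepsilon e_N+v+w$, where $v$ is supported in $J$, $w$ is supported in $\{N,j_0\}$, and

$$v_{j_i}=-\frac\varepsilon h(N/j_i)^p+(j_{i-1}/j_i)^pd_{j_{i-1}}-d_{j_i},$$

$$w_N=(j_h/N)^pd_{j_h}-d_N,\qquad w_{j_0}=(N/j_0)^pd_N-d_{j_0}.$$

Thus $\|w\|\le C\gamma\varepsilon$ and

$$\|v\|\le2(2\Lambda)^p\varepsilon/\sqrt h+2\|d_J\|\le C\gamma k^\beta b.$$

Consequently $\|A(v+w)\|\le C\gamma b$ and $|\langle g,v+w\rangle|\le C\gamma b^2$.

Condition (10) reads $\|Ad-\varepsilon Ae_N\|\le\|Ad+A(v+w)\|$. Expanding the squares gives

$$m^24^{-\beta}b^2\le\varepsilon^2\|Ae_N\|^2\le2\varepsilon g_N+2\langle g,v+w\rangle+\|A(v+w)\|^2\le C\sqrt\vartheta\,b^2 .$$

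This is false once $\gamma$ is small enough. □

*Proof of Theorem 5.1. Lower bounds.* If $s\le\mu\beta+2p$, use $y^\delta=0$ and $x^\dagger=\pm n^{-s}e_n$, with the smallest $n$ such that $Mn^{-s-\beta}\le\delta$.

Otherwise, for large $k$ put $n_k=\lfloor k(k/C_0)^{1/\omega}\rfloor$. Then $n_k/k\asymp n_k^{1/(1+\omega)}$. Lemma 5.1 applies to all noise levels up to some $\delta_k\asymp n_k^{-s_\mu-\beta}$. Given a small $\delta$, take the largest $k$ with $\delta\le\delta_k$. Since $n_{k+1}\asymp n_k$, the error exceeds

$$\gamma\delta n_k^\beta/M\asymp\delta^{s_\mu/(s_\mu+\beta)}.$$

*Upper bounds.* Fix a new constant $\gamma\in(0,1]$ with $\gamma(M+2/m)\le\tau-1$. For a constant $C_1\ge1$ put

$$n=C_1\delta^{-1/(s_\mu+\beta)},\qquad\varepsilon=\delta n^\beta,\qquad t=\varepsilon n^p,\qquad\alpha=\delta^2/t^2 .$$

Here $n\ge1$ need not be an integer. Note that $n^{-s_\mu}=C_1^{-s_\mu-\beta}\varepsilon$. It suffices to prove an error bound $C\varepsilon$.

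Let $H(u)=u^2/2$ if $s\le\mu\beta+2p$, and $H=H_t$ otherwise. In both cases

$$u^2\le2H(u)+4H(u)^2/t^2.\tag{13}$$

The convex, lower semicontinuous functional

$$\tfrac12\|Ax-y^\delta\|^2+\alpha\sum_jH(j^px_j)$$

is thus coercive on $\ell^2$ and has a minimizer $z$. For $x^\dagger\in U_s$ put $\psi_j=j^{-p}H'(j^px_j^\dagger)$ and

$$\Gamma^2=\sum_{j\le n}(j/n)^{2\mu\beta+4p}\psi_j^2+\sum_{j>n}(x_j^\dagger)^2 .$$

We first show that $\Gamma\le\gamma\varepsilon$ for large $C_1$. In the quadratic case this follows from $\Gamma\le n^{-s}$.

In the Huber case, $|\psi_j|\le\min\{|x_j^\dagger|,\varepsilon(n/j)^p\}$. Define a real number $k\le n$ by $k(k/n)^\omega=\gamma^2/2$. The terms with $j\le k$ sum to at most $\gamma^2\varepsilon^2/2$. The others sum to at most

$$n^{-2s}(n/k)^{2(s-\mu\beta-2p)}=C(\gamma)\,n^{-2s_\mu},$$

which is at most $\gamma^2\varepsilon^2/2$ for large $C_1$.

Now let $\mu=2$ and $A=T^{-\beta}$. Formula (8) applies in coordinate $j$ with $\alpha_j=\alpha j^{2p}$ and, in the Huber case, with threshold $\varepsilon_j'=\varepsilon(n/j)^p$. In that case, for $j>n$ we have $|x_j^\dagger|\le j^{-s}\le\varepsilon_j'$ and $j^{-\beta}\delta\le\alpha_j\varepsilon'_j$. As in Lemma 4.1, we may then take $\theta_j=1$. In the quadratic case $\theta_j=1$ always. Hence

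$$|z_j-x_j^\dagger|\le n^\beta|\zeta_j|+\begin{cases}(j/n)^{2\beta+2p}|\psi_j|,&j\le n,\\|x_j^\dagger|,&j>n.\end{cases}$$

It follows that $\|z-x^\dagger\|\le\varepsilon+\Gamma\le2\varepsilon$.

Finally let $\mu=1$, and let $A$ be any operator satisfying (4). Let $\bar x$ be the truncation of $x^\dagger$ to $j\le n$. Put $\xi_j=\alpha j^{2p}\psi_j$ for $j\le n$, and $\xi_j=0$ otherwise. Then

$$\|\xi\|_\beta\le n^{-\beta}\Gamma\le\gamma\delta,\qquad\rho_0:=\|A\bar x-y^\delta\|\le(1+M\gamma)\delta .$$

Write $\rho=\|Az-y^\delta\|$. Minimality of $z$ and convexity of $H$ give

$$\frac{\rho^2}2+\alpha\sum_{j>n}H(j^pz_j)\le\frac{\rho_0^2}2-\langle\xi,z-\bar x\rangle\le\frac{\rho_0^2}2+\frac{\gamma\delta}m(\rho+\rho_0).$$

Thus $\rho\le\rho_0+2\gamma\delta/m\le\tau\delta$, which is (6).

The same inequality gives $\sum_{j>n}H(j^pz_j)\le Ct^2$. By (13), $\sum_{j>n}z_j^2\le Ct^2n^{-2p}=C\varepsilon^2$. The tail of $x^\dagger$ has norm at most $\Gamma\le\varepsilon$. The part of $z-x^\dagger$ with $j\le n$ has norm at most $n^\beta\|z-x^\dagger\|_{-\beta}\le(\tau+1)\varepsilon/m$. Together these bounds give $\|z-x^\dagger\|\le C\varepsilon$. □

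Lemma 5.1 uses only permutations of one interval. It therefore also shows how much symmetry a penalty may keep.

**Corollary 5.1 (block symmetry).** *Assume (4), and also (11) if $\mu=2$. Let $s>\mu\beta+2p$. Divide $\mathbb N$ into blocks $(N_l,N_{l+1}]$, with integers $0=N_0<N_1<\cdots$. Consider penalties $\mathcal R(T^px)$ where $\mathcal R$ is invariant under permutations within each block and may depend on $\delta$ and $y^\delta$. If $\mu=1$, require (6). Such penalties can attain the rate $O(\delta^{s/(s+\beta)})$ on $U_s$ if and only if*

$$\sup_{l\ge1}N_{l+1}/N_l<\infty.$$

*Proof.* Suppose that the ratios are unbounded, and fix an integer $\Lambda\ge2$. Infinitely many $l$ satisfy $N_{l+1}\ge2\Lambda N_l$. For large such $l$, apply Lemma 5.1 with $k=N_l$, $n=\Lambda k$ and the largest permitted $\varepsilon$. Along the resulting sequence $\delta\to0$, the worst-case error is at least

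$$c\,\Lambda^{(s-\mu\beta-2p)\beta/(s+\beta)}\,\delta^{s/(s+\beta)},$$

with $c$ independent of $\Lambda$. Since $\Lambda$ is arbitrary, the optimal order fails.

Suppose that the ratios are bounded. Let $n$ be the first $N_l$, $l\ge1$, with $Mn^{-s-\beta}\le(\tau-1)\delta$. Then $n\asymp\delta^{-1/(s+\beta)}$. Let $\mathcal R$ be zero on sequences supported in $\{1,\dots,n\}$ and infinite elsewhere. This is the classical least-squares projection method [4]. Comparison with the truncation of $x^\dagger$ gives (6), and the error is at most $n^{-s}+(\tau+1)n^\beta\delta/m$. □

**Remark 5.1.** We have not determined whether (11) can be dropped from Theorem 5.1 b), or whether that lower bound is attained for every non-diagonal operator satisfying (4) and (11).

## 6 Comparison with $\ell^1$ and $\ell^2$ penalties

Take $A=T^{-\beta}$ and $p=0$. To match the notation of [1], write $\eta=s+1/2$. Table 1 lists the exponents of $\delta$ in the worst-case error on $U_s$. The optimal exponent is $\frac{2\eta-1}{2\eta+2\beta-1}$.

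| Penalty | Parameter choice | Order optimal for | Exponent beyond this range |
|---|---|---|---|
| $\ell^2$ | unrestricted | $\eta\le2\beta+\frac12$ | $\frac23$ |
| best symmetric | unrestricted | $\eta\le2\beta+\frac12$ | $\frac{4\eta}{4\eta+4\beta+1}$ |
| $\ell^2$ | discrepancy principle | $\eta\le\beta+\frac12$ | $\frac12$ |
| best symmetric | residual at most $\tau\delta$ | $\eta\le\beta+\frac12$ | $\frac{2\eta}{2\eta+2\beta+1}$ |

*Table 1: Symmetric penalties can improve the rate beyond the classical thresholds, but they cannot move the thresholds.*

For comparison, the $\ell^1$ penalty itself can be checked directly from the soft-thresholding formula. Let $x_j^\dagger=j^{-\eta}$ and $y^\delta=A(x^\dagger+\varepsilon e_n)$, with $\varepsilon=\delta n^\beta$. If $\alpha\le\delta^2/(2\varepsilon)$, the error in coordinate $n$ is at least $\varepsilon/2$. Otherwise, every coordinate $j\ne n$ with $j^{-\eta-2\beta}\le\delta^2/(2\varepsilon)$ is set to zero. This costs at least $c(\delta^2/\varepsilon)^{(\eta-1/2)/(\eta+2\beta)}$. Choosing $n$ to balance the two bounds shows that the exponent is at most

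$$\frac{4\eta-2}{4\eta+4\beta-1}.$$

This is below the exponent in (3) for every $\eta>1/2$, so the gap in [1, Theorem 4.1] cannot be closed. For $\eta\le2\beta+1/2$, switching to the quadratic penalty restores the optimal order on $U_s$. For larger $\eta$, no symmetric penalty does.

The experiments in [1] use random noise. Our lower bounds use specially placed noise, as the deterministic model allows, and do not contradict those observations.
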